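# A short proof of maximality for explicit $p$-cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno and Cotrina gave an algorithm that extends a finite $p$-cyclically monotone operator. With it they found four explicit operators that are maximal $p$-cyclically monotone but not maximal $(p-1)$-cyclically monotone, with $p=2$ or $3$. We prove these results by a short argument that needs no computer: an interpolation formula reduces the work to sums of entries of small integer matrices. The same argument gives such an operator for every $p\ge2$.

## 1 Introduction

Throughout, $X$ is a real Hilbert space, $p\geq 1$ is an integer, and an operator $T:X\rightrightarrows X$ is identified with its graph. We write $\operatorname{co}$ for the convex hull and $N_C(z)$ for the normal cone of a convex set $C$ at $z\in C$. The *cyclic sum* of the pairs $(z_0,w_0),\dots,(z_r,w_r)$ is
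$$\sum_{l=0}^r\langle z_{l+1}-z_l,w_l\rangle,\qquad z_{r+1}=z_0 .$$
An operator $T$ is *$p$-cyclically monotone* if every cyclic sum of at most $p+1$ of its pairs is nonpositive. It is *maximal* $p$-cyclically monotone if, in addition, no larger operator has this property. The case $p=1$ is ordinary monotonicity. The *$p$-polar* $T^{\mu_p}$ [4] consists of the pairs whose cyclic sum with any $p$ or fewer pairs of $T$ is nonpositive.

Cyclic monotonicity goes back to Rockafellar [6]. Bartz, Bauschke, Borwein, Reich and Wang [2] proved, non-constructively, that a maximal 2-cyclically monotone operator need not be maximal monotone. Bauschke and Wang [3] found an explicit example. (Both papers call the order $p+1$.) Bueno and Cotrina [5] then gave a general algorithm, established its basic properties, and obtained four new examples. For each one they generate the inequalities of a polar with *Maxima*, solve them region by region, and then prove that the solution set is $p$-cyclically monotone. In their last example this final step has 216 cases, most of them settled with *Mathematica*.

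We proceed in the opposite order. We first write down an operator that is $p$-cyclically monotone by an averaging argument. We then show that it contains the polar, usually by observing that a row and a column of a matrix add up to a constant. This single inclusion gives the domain, the values and the maximality. It does not decide whether the algorithm always produces a maximal operator, a question raised in [5].

The algorithm, the examples of Sections 5.2–5.5 and Proposition 3.1 are from [5], as are the splitting of cycles and the use of Farkas' lemma in the proof of that proposition. Lemma 3.2 is an observation from [4]. Our averaging argument rests on multi-affinity, as does [5, Lemma 2.4]. Reading cyclic sums as weights of walks is classical. Our interpolant is the operator associated with a bifunction, and cyclic monotonicity of bifunctions is studied in [1]. No result of [1]–[5] is assumed below.

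Section 2 contains the interpolation formula and Section 3 the general properties of the algorithm. Section 4 explains how to run the algorithm and test maximality by hand. Section 5 treats the examples.

## 2 Technical Results

We use three textbook facts.

- **Polyhedra** [7, §§19, 22]. A finite system $\langle d_j,w\rangle\le r_j$ is solvable if and only if $\sum\lambda_jr_j\ge0$ whenever $\lambda\ge0$ and $\sum\lambda_jd_j=0$ (Farkas). Its solution set is then $\operatorname{co}E+\{w:\langle d_j,w\rangle\le0\ \forall j\}$ for some finite $E$ (Minkowski–Weyl). Both statements hold in $X$, since one can work in the span of the $d_j$.
- **Sum rule** [7, Theorem 23.8]. If $g_i:\mathbb R^d\to\mathbb R$ are finitely many convex functions and $C$ is convex, then $z\in C$ minimizes $\sum g_i$ on $C$ if and only if $0\in\sum\partial g_i(z)+N_C(z)$.
- **Minty's theorem** [8, Theorem 12.41]. The domain of a maximal monotone operator on $\mathbb R^d$ has convex closure.

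Let $G$ be an operator with domain $\{x_1,\dots,x_m\}$. Put
$$C=\operatorname{co}\{x_1,\dots,x_m\},\qquad \varphi_i(z)=\sup_{w\in G(x_i)}\langle z-x_i,w\rangle,\qquad a_{ij}=\varphi_i(x_j).$$
We call $(a_{ij})$ the *matrix* of $G$ and regard $a_{ij}$ as the weight of an arc $i\to j$. The weight of a walk is the sum of the weights of its arcs, and is zero if there are no arcs.

Each $w_l$ occurs in only one term of a cyclic sum, so suprema can be taken term by term. Hence $G$ is $p$-cyclically monotone if and only if every closed walk with at most $p+1$ arcs has nonpositive weight. In that case all $a_{ij}$ are finite. Likewise, $(z,w)\in G^{\mu_p}$ if and only if
$$\langle x_j-z,w\rangle+\omega+\varphi_k(z)\le0 \tag{1}$$
whenever $\omega$ is the weight of a walk from $j$ to $k$ with at most $p-1$ arcs.

**Lemma 2.1.** *Let $G$ be $p$-cyclically monotone. Suppose that each pair $(z,w)$ of an operator $S$ admits a probability vector $\lambda$ such that $z=\sum\lambda_ix_i$ and, for every $j$,*
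$$\langle x_j-z,w\rangle\le\sum_i\lambda_ia_{ij}. \tag{$2_j$}$$
*Then $S$ is $p$-cyclically monotone.*

*Proof.* If $z'=\sum\lambda'_jx_j$ is a convex combination, averaging the inequalities $(2_j)$ gives
$$\langle z'-z,w\rangle\le\sum_{i,j}\lambda_i\lambda'_ja_{ij}. \tag{3}$$
Given $p+1$ pairs of $S$, draw indices $i_0,\dots,i_p$ independently according to their probability vectors. By (3), the cyclic sum is at most the expected weight of $i_0\to\dots\to i_p\to i_0$, which is nonpositive. ∎

Now let $G$ be a finite operator on $\mathbb R^d$, with the $x_i$ distinct. Then $\partial\varphi_i(z)$ is the convex hull of those $w\in G(x_i)$ that maximize $\langle z-x_i,w\rangle$.

A triangulation of $C$ with vertex set $\{x_1,\dots,x_m\}$ is *adapted* if every $\varphi_i$ is affine on each of its simplices. Fix such a triangulation, and let $\lambda(z)$ be the barycentric coordinates of $z\in C$ in it. A simplex of the triangulation, of any dimension, is *tight* if $a_{ij}+a_{ji}=0$ for any two of its vertices $x_i,x_j$. Let $\widehat G$ be the operator whose domain is the union of the tight simplices and whose values there are
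$$\widehat G(z)=V(z)+N_C(z),\qquad V(z)=\sum_i\lambda_i(z)\,\partial\varphi_i(z). \tag{4}$$

**Proposition 2.2.** *Let $G$ be finite and $p$-cyclically monotone, with an adapted triangulation. For $z\in C$ and $\lambda=\lambda(z)$, the following are equivalent:*

*(a) $w\in\widehat G(z)$;*

*(b) $(2_j)$ holds for every $j$;*

*(c) $(2_j)$ holds whenever $x_j$ and $z$ lie in a common simplex.*

*In particular, $\widehat G$ is $p$-cyclically monotone.*

*Proof.* The function $g(z')=\sum_i\lambda_i\varphi_i(z')-\langle z'-z,w\rangle$ is convex, and it is affine on each simplex. Inequality $(2_j)$ says that $g(x_j)\ge0$. Moreover,
$$g(z)=\sum_{i<j}\lambda_i\lambda_j(a_{ij}+a_{ji})\le0,$$
with equality exactly when $z$ lies in a tight simplex. By the sum rule, (a) therefore means that $g(z)=0$ and that $z$ minimizes $g$ on $C$. This implies (b), and (b) implies (c).

If (c) holds, then $g\ge0$ on the simplices containing $z$, whose union is a neighbourhood of $z$ in $C$. So $g(z)=0$, and $z$ is a local, hence global, minimizer on $C$. This is (a). The last assertion follows from (b) and Lemma 2.1. ∎

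## 3 The algorithm

The algorithm of [5] starts from a $p$-cyclically monotone operator $T_0=\{(x_i,x_i^*)\}_{i=1}^n$ on $X$ and sets
$$T_k=T_{k-1}\cup\big(\{x_k\}\times T_{k-1}^{\mu_p}(x_k)\big)\quad(1\le k\le n),\qquad T_{n+1}=T_n^{\mu_p}.$$
Let $C=\operatorname{co}\{x_1,\dots,x_n\}$. The next result collects Propositions 3.1 and 3.4 of [5].

**Proposition 3.1.**

1. *The operators $T_1,\dots,T_n$ are $p$-cyclically monotone.*
2. *There are finite sets $E_k$ with $T_{k-1}^{\mu_p}(x_k)=T_n(x_k)=T_{n+1}(x_k)=\operatorname{co}E_k+N_C(x_k)$.*
3. *We have $T_{n+1}=\mathcal F^{\mu_p}|_C$, where $\mathcal F=\bigcup_k\{x_k\}\times E_k$.*
4. *The domain of $T_{n+1}$ is a closed subset of $C$.*

*Proof.* 1. A cyclic sum in which two pairs have the same first component splits into two shorter cyclic sums. So only sums with distinct first components matter. Such a sum in $T_k$ contains at most one pair outside $T_{k-1}$, and that pair lies in $T_{k-1}^{\mu_p}$. The claim follows by induction.

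2\. By (1),
$$T_{k-1}^{\mu_p}(x_k)=\{w:\langle x_j-x_k,w\rangle\le r_{kj}\ \ \forall j\}, \tag{5}$$
where $-r_{kj}$ is the largest weight, in the matrix of $T_{k-1}$, of a walk from $j$ to $k$ with at most $p$ arcs. This set contains $x_k^*$, so the Minkowski–Weyl theorem provides $E_k$. The other equalities follow from
$$T_{k-1}^{\mu_p}(x_k)\subset T_n(x_k)\subset T_n^{\mu_p}(x_k)\subset T_{k-1}^{\mu_p}(x_k).$$

3\. By item 2, the functions $\varphi_k$ of $T_n$ and of $\mathcal F$ agree on $C$. By (1), so do the two polars. If $z\notin C$, choose $w$ and $k$ with $\langle z,w\rangle>\max_C\langle\cdot,w\rangle=\langle x_k,w\rangle$. Then $w\in N_C(x_k)$, so the function $\varphi_k$ of $T_n$ is infinite at $z$, and $T_{n+1}(z)=\emptyset$.

4\. By item 3 and (1), for $z\in C$ the set $T_{n+1}(z)$ is given by $n$ inequalities $\langle x_j-z,w\rangle\le f_j(z)$, with $f_j$ continuous. By Farkas' lemma, it is nonempty if and only if $\sum\lambda_jf_j(z)\ge0$ for every convex combination $z=\sum\lambda_jx_j$.

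Take such a combination with $z$ in the closure of the domain, and let $0<\varepsilon<1$. Since $C$ is a polytope, $(1-\varepsilon)z+\varepsilon C$ is a neighbourhood of $z$ in $C$, so it contains a point $z'$ of the domain. Hence $\sum\big((1-\varepsilon)\lambda_j+\varepsilon\lambda'_j\big)f_j(z')\ge0$ for some probability vector $\lambda'$. As $\varepsilon\to0$ we have $z'\to z$, and we obtain $\sum\lambda_jf_j(z)\ge0$. ∎

**Lemma 3.2.** *If $T_{n+1}$ is contained in a $p$-cyclically monotone operator $S$, then $T_{n+1}=S$, and this operator is maximal $p$-cyclically monotone.*

*Proof.* Every $p$-cyclically monotone operator containing $S$ contains $T_n$, so it is contained in $T_n^{\mu_p}=T_{n+1}$. ∎

## 4 Computational Tools

From here on $X=\mathbb R^d$, the $x_i$ are distinct and $C$ has nonempty interior. We take $E_k$ to be the vertex set of the polyhedron (5).

### 4.1 Running the algorithm by hand

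Start with the matrix $B$ of $T_0$, whose entries are $b_{ij}=\langle x_j-x_i,x_i^*\rangle$. At step $k$:

- compute $r_{kj}$, for $j\ne k$, from the current matrix, using only *paths*, that is, walks with no repeated index;
- read off the vertices $E_k$ of (5);
- replace row $k$ by $a_{kj}=\max_{w\in E_k}\langle x_j-x_k,w\rangle$, so that $a_{kj}\le r_{kj}$.

Paths suffice because closed subwalks have nonpositive weight. The final matrix $A$ is the matrix of $\mathcal F$. In the examples we display $B$, $A$ and the sets $E_k$. Unless we say otherwise, $r_{kj}=a_{kj}$.

The computation also certifies its own input. Consider a simple cycle with between $2$ and $p+1$ arcs, and let $k$ be its largest index. The cycle consists of an arc $k\to j$ and a path back to $k$ that uses only rows replaced before step $k$. Its weight in $A$ is therefore at most $a_{kj}-r_{kj}\le0$, with no assumption on $T_0$. In every example $B\le A$ entrywise, so $T_0$ is indeed $p$-cyclically monotone.

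### 4.2 Testing for maximality

Let $G$ be $\mathcal F$, possibly enlarged by finitely many pairs over new points $x_{n+1},\dots,x_m\in C$. (Only Section 5.5 needs new points.) Assume that $G$ is $p$-cyclically monotone and has an adapted triangulation.

Consider a walk from $j$ to $k$ within $\{1,\dots,n\}$, with at most $p-1$ arcs and with weight $\omega$. We say that it *closes* on a simplex $\sigma$ if
$$a_{ij}+\omega+a_{ki}=0\qquad\text{for every vertex }x_i\text{ of }\sigma.$$
In other words, column $j$ and row $k$ add up to $-\omega$ at the vertices of $\sigma$. We say that $(2_j)$ *holds on* $\sigma$ if it holds, with $\lambda=\lambda(z)$, for all $(z,w)\in T_{n+1}$ with $z\in\sigma$.

**Proposition 4.1.**

1. *If a walk starting at $j$ closes on $\sigma$, then $(2_j)$ holds on $\sigma$.*
2. *If $(2_j)$ holds on $\sigma$ for every maximal simplex $\sigma$ and every vertex $x_j$ of $\sigma$, then $T_{n+1}=\widehat G$, and this operator is maximal $p$-cyclically monotone.*

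*Proof.* Since $\varphi_k$ is affine on $\sigma$, inequality (1) gives
$$\langle x_j-z,w\rangle\le-\omega-\sum_i\lambda_ia_{ki}=\sum_i\lambda_ia_{ij}.$$
This is item 1. Item 2 follows from Proposition 2.2 and Lemma 3.2. ∎

## 5 Examples

**Theorem** ([3] for Section 5.1, [5] for Sections 5.2–5.5). *For each starting operator in Sections 5.1–5.5, the operator $T_{n+1}$ has the domain and values stated there. It is maximal $p$-cyclically monotone and is not maximal $(p-1)$-cyclically monotone. Here $p=3$ in Section 5.3, and $p=2$ in the other four.*

When $p=2$, the domain will be closed and nonconvex, so Minty's theorem rules out maximal monotonicity. The values at $x_1,\dots,x_n$ are given by Proposition 3.1. At the other points of the domain they have the form $V(z)+N_C(z)$, and we list $V$. A simplex is named by the indices of its vertices, and the open edge $ij$ is parametrized by $(1-t)x_i+tx_j$ with $0<t<1$. In the plane we write $z=(x,y)$ and $w=(u,v)$.

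### 5.1 The example of Bauschke and Wang

The points $x_i$ are $(1,0),(0,1),(-1,0),(0,-1)$, with values $x_i^*$ equal to $(0,1),(-1,0),(-1,-2),(0,-1)$. Then
$$B=\begin{pmatrix}0&1&0&-1\\-1&0&1&0\\-2&-3&0&1\\-1&-2&-1&0\end{pmatrix},\qquad A=\begin{pmatrix}0&1&0&1\\-1&0&1&0\\-2&-1&0&1\\-1&-2&-1&0\end{pmatrix},$$
$$E_1=\{(0,\pm1)\},\quad E_2=\{(-1,0)\},\quad E_3=\{(-1,0),(-1,-2)\},\quad E_4=\{(0,-1)\}.$$
Every $\varphi_i$ is affine on each side of the line $y=0$, so the triangulation $123,134$ is adapted. For each $j$, the walk $j\to j+1$ (mod 4) closes on both triangles. By Proposition 4.1, $T_5=\widehat{\mathcal F}$ is maximal 2-cyclically monotone.

The only edge that is not tight is $13$, so the domain is the boundary of $C$. On the edges $12,23,34,41$, formula (4) gives respectively
$$V=(-t,1-t),\quad(-1,0),\quad(t-1,t-2),\quad(0,-1).$$

### 5.2 An example in $\mathbb R^3$

The points are $(-1,-1,-1),(1,0,0),(0,1,0),(0,0,1)$, with values $(-8,-8,16),(8,12,0),(-12,8,0),(0,0,16)$. Then
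$$B=4\begin{pmatrix}0&-2&-2&4\\-7&0&1&-2\\-1&-5&0&-2\\-8&-4&-4&0\end{pmatrix},\qquad A=4\begin{pmatrix}0&0&1&5\\-1&0&1&4\\-1&-1&0&3\\-5&-4&-4&0\end{pmatrix}.$$
For instance, $-r_{12}=\max\{b_{21},\,b_{23}+b_{31},\,b_{24}+b_{41}\}=0$. Each $E_k$ is a single point $w_k$:
$$w_1=(-6,-2,14),\quad w_2=(-4,0,12),\quad w_3=(-5,-1,11),\quad w_4=(-3,-3,13).$$
All the $\varphi_i$ are affine, so the tetrahedron $C$ is itself an adapted triangulation. The walks $1\to4$, $2\to3$, $3\to1$ and $4\to2$ close on it. Hence $T_5=\widehat{\mathcal F}$ is maximal 2-cyclically monotone.

The tight edges are $23,31,14,42$, and no triangle is tight. The domain is therefore the union of these four edges, and $V=(1-t)w_i+tw_j$ on the edge $ij$.

### 5.3 An example with $p=3$

The points are $(1,0),(1,1),(0,1),(-1,0),(0,-1)$, with values $(1,1),(0,2),(-1,1),(-1,-1),(1,-1)$. Then
$$B=\begin{pmatrix}0&1&0&-2&-2\\-2&0&0&-2&-4\\-2&-1&0&0&-2\\-2&-3&-2&0&0\\0&-1&-2&-2&0\end{pmatrix},\qquad A=\begin{pmatrix}0&2&0&0&0\\-2&0&0&-2&-4\\-2&0&0&0&-2\\-2&-1&0&0&0\\0&0&0&0&0\end{pmatrix},$$
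with $r_{25}=-2$ and $r_{42}=0$. To check this, note that $1\to2$ is the only positive arc at every step. A heaviest path from $j$ to $k$ follows the cycle $1\to2\to3\to4\to5\to1$ whenever this takes at most three arcs. In the other five cases, heaviest paths are $2\to1$, $3\to1\to2$, $4\to1\to2\to3$, $5\to1\to4$ and $1\to5$. The vertex sets are
$$E_1=\{(0,0),(2,2)\},\quad E_2=\{(0,2)\},\quad E_3=\{(0,2),(-1,1)\},$$
$$E_4=\{(-1,\pm1)\},\quad E_5=\{(0,0)\}.$$

The $\varphi_i$ bend only along the lines $x+y=1$ and $y=0$, so the triangulation $123,134,145$ is adapted. The walks $1\to2\to3$, $3\to4\to5$ and $4\to5\to1$ close on every triangle. The walks with no arcs at $2$ and at $5$ close on $123$ and $145$, respectively. Hence $T_6=\widehat{\mathcal F}$ is maximal 3-cyclically monotone.

Only the edges $13$ and $14$ are not tight, so the domain is the boundary of $C$. On the edges $12,23,34,45,51$ we have respectively
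$$V=(2-2t,2),\quad(0,2),\quad(-1,1),\quad(t-1,t-1),\quad(0,0).$$

Finally, let $(z,w),(z',w')\in T_6$. By (3), $\langle z'-z,w\rangle\le2\lambda_2(z')$. Averaging $(2_1)$ and $(2_4)$ gives $\langle -z',w'\rangle\le-2\lambda_2(z')$. So the cyclic sum of the zero pair, $(z,w)$ and $(z',w')$ is nonpositive. The zero pair therefore lies in $T_6^{\mu_2}\setminus T_6$, and $T_6$ is not maximal 2-cyclically monotone.

### 5.4 A domain with an isolated point

Take the data of Section 5.1, but with $x_3^*=(-2,-2)$. In this example and the next we apply the map $w\mapsto2w+(2,1)$ to all values, and we state the results in the new coordinates. This map doubles every cyclic sum, so it commutes with the algorithm and preserves maximality.

The starting values become $(2,3),(0,1),(-2,-3),(2,-1)$, and
$$B=\begin{pmatrix}0&1&-4&-5\\-1&0&-1&-2\\-4&-5&0&1\\1&-2&-3&0\end{pmatrix},\qquad A=\begin{pmatrix}0&1&-2&-1\\-1&0&1&-2\\-2&-1&0&1\\1&-2&-1&0\end{pmatrix}.$$
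Here $E_1=\{(1,0),(1,2)\}$, and $E_2,E_3,E_4$ are its images under successive counterclockwise quarter turns.

We use Lemma 2.1 directly. For $z\in C$ put $\lambda=(x^+,y^+,x^-,y^-)$, where $s^\pm=\max\{\pm s,0\}$. Then $z=\sum\lambda_ix_i$, and $\lambda$ is a probability vector when $z$ is on the boundary of $C$. Let $S$ consist of the pairs $(z,w)$, with $z\in C$, that satisfy $(2_1),\dots,(2_4)$ for this $\lambda$. Since
$$a_{12}+\varphi_2(z)=y+2x^-=-\sum_i\lambda_ia_{i1},$$
inequality (1) and rotational symmetry give $T_5\subset S$.

Let $(z,w)\in S$. Adding $(2_1)$ to $(2_3)$, and $(2_2)$ to $(2_4)$, gives
$$\langle z,w\rangle\ge\max\{|x|,|y|\}=\max_j\lambda_j. \tag{6}$$
Adding the four inequalities with weights $\lambda_j$ gives
$$(1-|x|-|y|)\langle z,w\rangle\le-4(\lambda_1\lambda_3+\lambda_2\lambda_4)=0.$$
So either $z$ is on the boundary of $C$ or $z=0$. Clearly $S(0)=\{0\}$.

The boundary part of $S$ is 2-cyclically monotone by Lemma 2.1. The cyclic sum of the zero pair with two boundary pairs $(z,w),(z',w')$, possibly equal, is $\langle z'-z,w\rangle-\langle z',w'\rangle$. Each row of $A$ has only one positive entry, equal to $1$, so (3) bounds the first term by $\max_j\lambda'_j$. By (6), the sum is nonpositive. Thus $S$ is 2-cyclically monotone, and $T_5=S$ is maximal 2-cyclically monotone by Lemma 3.2.

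On the edge $12$, the four inequalities read $v=u+1$, $u\ge1-2t$ and $u\ge0$. So $V=(s,s+1)$ there, with $s=(1-2t)^+$, and the other edges follow by rotation. The domain is the boundary of $C$ together with the origin.

### 5.5 A domain with nonempty interior

The points are $(0,0),(1,0),(0,1),(-1,0),(0,-1)$, with values $(-1,-\frac12),(0,1),(-1,0),(-2,-2),(0,-1)$. (The fourth value is misprinted as $(-2,2)$ in the arXiv version of [5]. The figure and formulas there use $(-2,-2)$.)

After the change of coordinates the values are $(0,0),(2,3),(0,1),(-2,-3),(2,-1)$, and
$$B=\begin{pmatrix}0&0&0&0&0\\-2&0&1&-4&-5\\-1&-1&0&-1&-2\\-2&-4&-5&0&1\\-1&1&-2&-3&0\end{pmatrix},\qquad A=\begin{pmatrix}0&0&1&0&1\\-2&0&1&-4&-1\\-1&-1&0&1&-2\\-2&-4&-1&0&1\\-1&1&-2&-1&0\end{pmatrix},$$
with $r_{24}=r_{42}=-2$. The vertex sets are
$$E_1=\{(0,\pm1)\},\quad E_2=-E_4=\{(2,-1),(2,3)\},\quad E_3=-E_5=\{(0,1),(-2,1)\}.$$

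Form $G$ by adding to $\mathcal F$ the value $(0,1)$ at $x_6=(\frac12,\frac12)$ and the value $(0,-1)$ at $x_7=-x_6$. Then $G$ is invariant under $(z,w)\mapsto(-z,-w)$. Every $\varphi_i$ is affine on each quadrant, so the triangles $126,163,134$ and their opposites form an adapted triangulation.

Let $h_i$ be the absolute value of the second coordinate of $x_i$. Replacing $a_{ij}$ by $a_{ij}+h_i-h_j$ changes neither the weights of closed walks nor the closing condition. It turns the matrix of $G$ into
$$\begin{pmatrix}0&0&0&0&0&0&0\\-2&0&0&-4&-2&0&-3\\0&0&0&2&-2&0&0\\-2&-4&-2&0&0&-3&0\\0&2&-2&0&0&0&0\\0&0&0&0&-2&0&-1\\0&0&-2&0&0&-1&0\end{pmatrix}.$$
Up to symmetry, the only positive arc is $3\to4$, of weight $2$. Row 4 plus column 3 is at most $-2$ in every entry, so $G$ is 2-cyclically monotone. The following walks close, where $3$ alone denotes the walk with no arcs.

| Triangle | Closing walks |
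|---|---|
| $126$ | $1\to5$, $\ 2\to3$, $\ 3$ |
| $163$ | $1\to3$, $\ 2\to3$, $\ 3$ |
| $134$ | $1\to3$, $\ 3$, $\ 4\to5$ |

Inequality $(2_6)$ is the average of $(2_2)$ and $(2_3)$, so it also holds on $126$ and $163$. By symmetry and Proposition 4.1, $T_6=\widehat G$ is maximal 2-cyclically monotone.

Only the edges $12$ and $14$ are not tight. The domain is therefore the boundary of $C$ together with the triangle $163$ and its opposite. Formula (4) gives $V(-z)=-V(z)$, and $V=(0,1)$ on the part of $163$ where $x>0$. On the edges $13,26,34$ it gives respectively
$$V=[-2t,0]\times\{1\},\quad(2-2t,3-2t),\quad(-2,1).$$
This completes the proof of the theorem. ∎

### 5.6 An example for every $p\ge2$

This last example goes beyond [5]. Let $n=p+2$, and let $x_1,\dots,x_n$ be the vertices of a simplex in $\mathbb R^{p+1}$, with indices taken mod $n$. Let $a_{ij}$ be the integer in $[-p,1]$ congruent to $j-i$ mod $n$. Define $x_i^*$ by $\langle x_j-x_i,x_i^*\rangle=a_{ij}$ for all $j$.

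The weight of a closed walk is a multiple of $p+2$. With at most $p+1$ arcs it is also at most $p+1$, so $T_0$ is $p$-cyclically monotone.

The walk $j\to j+1\to\dots\to k=j+p-1$ closes on the whole simplex, because $a_{ij}+(p-1)+a_{ki}$ is a multiple of $p+2$ lying in $[-p-1,p+1]$. In particular $r_{ij}=a_{ij}$ at every step, so $\mathcal F=T_0$. By Proposition 4.1, $T_{n+1}=\widehat{T_0}$ is maximal $p$-cyclically monotone.

Now raise the entry $a_{13}$ from $-p$ to $1-p$, and let $w$ be the value at $x_1$ that corresponds to the new first row. A closed walk that uses $1\to3$ and has at most $p$ arcs has weight at most $(1-p)+(p-1)=0$. By Lemma 2.1, applied to the new matrix, $T_{n+1}\cup\{(x_1,w)\}$ is $(p-1)$-cyclically monotone. Since $w\notin T_{n+1}(x_1)$, the operator $T_{n+1}$ is not maximal $(p-1)$-cyclically monotone.
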